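# THREE UNITS PER CLUSTER OR STRATUM: LOWER BOUNDS FOR ESTIMATION AND VARIABLE SELECTION IN SURVEY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With independent data of known variance, a mean can be estimated as accurately as the normal approximation predicts, even at high confidence and with heavy tails. We show that for a finite population total with a known variance bound, this depends on the number $m$ of units drawn per cluster or stratum. For two-stage simple random sampling with a fixed first-stage fraction and clusters of fixed size $M>m$, we characterize the asymptotically exact minimax error. It exceeds the normal bound at every first-stage fraction if $m\le2$, and equals it at small fractions if $m\ge3$. For $H$ sufficiently large strata with a common variance bound, the minimax error at level $1-\delta$ is of order $\sqrt{\log(1/\delta)}+(\delta H^{k-1})^{-1/(2k)}$ standard errors, where $k=\lceil m/2\rceil$. In that design, with within-stratum variances at most one, consider finding the non-zero ones among $H$ population means. With two units per stratum, every method needs signals of constant order. With three, a SCAD rule needs only order $\sqrt{(\log H)/H}$.

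KEY WORDS: Heavy Tails, Minimax Lower Bound, SCAD, Stratified Sampling, Two-Stage Sampling, Variable Selection.

## RÉSUMÉ

Nous étudions l'estimation d'un total à un niveau de confiance élevé, sous une borne de variance connue, lorsque $m$ unités sont tirées par grappe ou par strate. Pour un plan aléatoire simple à deux degrés, à fraction primaire fixe et à grappes de taille fixe $M>m$, la borne normale est inaccessible si $m\le2$. Elle est atteinte aux petites fractions si $m\ge3$. Pour de grandes strates soumises à une même borne de variance, nous déterminons l'ordre de l'erreur minimax. Nous en déduisons le signal minimal permettant de repérer les totaux non nuls.

MOTS-CLÉS : Borne minimax; échantillonnage à deux degrés; queues lourdes; SCAD; sélection des variables; stratification.

## 1. INTRODUCTION

Variable selection from survey data rests on estimates of population totals. Xu, Chen and Mantel (2010) give a law of large numbers for the weighted total under two-stage sampling, and use it to establish the consistency of sample-based SCAD for a fixed number of covariates. They remark that stratified designs can be handled similarly. The number of units drawn per cluster plays no role in their results.

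To select among a growing number $p$ of variables, each total must be estimated with failure probability $\delta$ of order $1/p$. If the weighted total has design variance at most $S$, the normal approximation suggests an error of $\sqrt{2S\log(1/\delta)}$. We call this the *normal bound*. For independent and identically distributed data the sample mean can miss it badly, but the estimator of Catoni (2012) attains it. Devroye et al. (2016) study the attainable confidence levels, and Lee and Valiant (2021) remove the need to know the variance.

In survey sampling, exponential inequalities for weighted totals are given by Bertail and Clémençon (2016) and Chauvet and Gerber (2020), and confidence intervals under simple random sampling by Shekhar and Ramdas (2026). The minimax results of Bickel and Lehmann (1981) and Aronow and Lopatto (2026) concern squared error, as does the stratified winsorization of Kokic and Bell (1994). To our knowledge, the best high-confidence accuracy under a variance bound has not been determined for designs with few units per cluster or stratum.

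In this article we determine it for two such designs. In both, two units are enough to estimate the variance without bias, but three are needed for the normal bound. The lower bounds apply to all estimators, and they give the smallest signal that any selection method can find.

Two of our tools have close predecessors. The duality between additive estimators and two-point lower bounds is developed by Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019), who cover fixed populations up to constant factors. Van Parys and Zwart (2026) use it to get exact constants for independent data. Our Theorem 1 is an exact version for two-stage sampling. The exponent $\lceil m/2\rceil$ is familiar from the tail behaviour of a single sample median (Jurečková 1981). Theorem 3 shows that it governs a sum of many skewed stratum means, although the biases of the medians themselves would accumulate.

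Section 2 sets out the framework and Section 3 states the results. Section 4 gives two illustrations and Section 5 concludes. The proofs are in the Appendix.

## 2. THE FRAMEWORK OF DESIGN-BASED ACCURACY

### 2.1 Minimax error

The population has $H$ groups, either clusters or strata, of $M$ units each. Put $N=HM$. Group $h$ has values $u_h=(u_{h1},\dots,u_{hM})$ with total $t_h$, and $T=\sum_ht_h$. The values are fixed, and probabilities refer to the design. For a class $\mathcal C$ of populations, let

$$R(\delta)=\inf\Big\{\rho:\ \text{some estimator }\hat T\text{ has }\sup_{\mathcal C}P(|\hat T-T|>\rho)\le\delta\Big\}.$$

Estimators may use the labels, $\delta$, $\mathcal C$ and extra randomization. We write $\ell=\log(1/\delta)$.

### 2.2 Selection and SCAD

Suppose that $p$ variables, each belonging to $\mathcal C$, are measured on the same sample, and that each total satisfies $T_j=0$ or $|T_j|\ge\Delta$. Let $\Delta^*(p)$ be the infimum of the $\Delta$ for which some procedure returns $\{j:T_j\ne0\}$ with probability at least $1/2$ in every such population.

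Given estimates $\hat T_j$, the SCAD rule minimizes

$$\tfrac12\sum_j(\hat T_j/N-\beta_j)^2+\sum_j\phi_\lambda(|\beta_j|),\tag{1}$$

where $\phi_\lambda$ is the SCAD penalty. It selects $j$ exactly when $|\hat T_j|>N\lambda$ (Fan and Li 2001).

The *overlap* of two discrete laws is $\sum_y\min\{L_0(y),L_1(y)\}$. It equals the smallest sum of the two error probabilities of a test between them. A *$(\Delta,\delta)$-pair* consists of two priors on $\mathcal C$, one supported on $T=0$ and the other on $T\ge\Delta$, such that for every fixed sample the two laws of the observed values have overlap greater than $2\delta$.

**Lemma 1.** *If a $(\Delta,\delta)$-pair exists, then $R(\delta)\ge\Delta/2$. If a $(\Delta,1/p)$-pair exists, then $\Delta^*(p)\ge\Delta$. Rule (1) gives $\Delta^*(p)\le2R(1/(2p))$.*

## 3. ASYMPTOTIC PROPERTIES OF THE MINIMAX ERROR

### 3.1 Two-stage sampling

We use the design of Xu, Chen and Mantel (2010) with equal cluster sizes.

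**C1.** A simple random sample of $\gamma H$ clusters is drawn, followed by independent simple random samples of $m$ units within them, all without replacement. The numbers $\gamma\in(0,1)$ and $1\le m<M$ are fixed. The class $\mathcal C$ consists of the populations for which the weighted total has design variance $V\le S$.

The exact constant is defined through a single cluster $u\in\mathbb R^M$ with total $t(u)$. Put $q=1-\gamma$. Under $P_u$, the outcome $O$ is empty with probability $q$, and is otherwise the multiset of $m$ values drawn from $u$. Let

$$Z(O)=\frac M{\gamma m}\sum_{x\in O}x,\qquad v(u)=\operatorname{Var}_uZ,$$

so that $E_uZ=t(u)$. A function $\psi$ of the outcome is *odd* if $\psi(-O)=-\psi(O)$. An odd $\psi$ is *$K$-admissible* if

$$\log E_ue^{\psi(O)}\le t(u)+Kv(u)/2\quad\text{for all }u\in\mathbb R^M.\tag{2}$$

Let $\kappa=\kappa(\gamma,M,m)$ be the infimum of the $K$ for which such a function exists.

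**Theorem 1.** *Under C1 we have $1\le\kappa<\infty$. If $\ell\to\infty$ and $\ell/H\to0$, then*

$$R(\delta)=(1+o(1))\sqrt{2\kappa S\ell}.$$

**Theorem 2.** *Assume C1.*

*(a) If $m\le2$, then $\kappa>1$ for every $\gamma\in(0,1)$.*

*(b) If $m\ge3$, there is $\gamma_0(M)>0$ such that $\kappa=1$ for all $\gamma\le\gamma_0(M)$.*

**Remark 1.** To attain the normal bound, an estimator must cancel the third central moment of $Z$ in every cluster. This moment is a cubic form in the cluster values, and estimating it without bias generally takes three units. If clusters were drawn with replacement, the data would be independent and identically distributed, and Catoni's estimator would attain that design's normal bound for any $m$. The obstruction in (a) therefore comes from combining subsampling with a first-stage finite population correction.

### 3.2 Stratified sampling

We next take few units from each of many strata, as in the asymptotic framework of Krewski and Rao (1981). The units may be fully enumerated clusters.

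**C2.** Independent simple random samples of $m$ units are drawn without replacement from all $H$ strata. The class $\mathcal C$ consists of the populations with

$$\frac1M\sum_{l=1}^M(Mu_{hl}-t_h)^2\le\frac{mS}H\quad\text{for every }h.$$

Each stratum then contributes at most $S/H$ to the variance of the weighted total. The stratum means are unrestricted.

**Theorem 3.** *Assume C2 and $\delta\le1/16$. Let $k=\lceil m/2\rceil$ and*

$$\rho_0=\sqrt S\,\big\{\sqrt\ell+(\delta H^{k-1})^{-1/(2k)}\big\}.$$

*There are positive constants $c_m,C_m$, depending only on $m$, for which the following hold.*

*(a) $R(\delta)\le C_m\rho_0$ for every $M\ge m$.*

*(b) $R(\delta)\ge c_m\rho_0$ whenever $M$ is sufficiently large in terms of $m,H,\delta$.*

*(c) If $m$ is fixed, $\delta\to0$ and $\delta H^{k-1}\ell^k\to\infty$, then $R(\delta)\le(1+o(1))\sqrt{2S\ell}$ uniformly in $M$. Equality holds when $M$ grows sufficiently fast.*

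For $m\ge3$, the upper bounds are attained by

$$\hat T=\sum_{h=1}^H\Big[\xi_h+\theta^{-1}\operatorname{arsinh}\{\theta(\bar X_h-\xi_h)\}\Big].\tag{3}$$

Here $\bar X_h$ is the mean of the sampled values $Mu_{hl}$, $\xi_h$ is the $k$th smallest of them, and $\theta$ is given in the proof. The function $\operatorname{arsinh}$ belongs to Catoni's family of influence functions.

**Remark 2.** For $m\le2$ and large strata, $R(\delta)$ has order $\sqrt{S/\delta}$. Thus, in the common two-per-stratum design, no estimator improves on Chebyshev's inequality by more than a constant factor. For every $m$, the range in (c) is essentially complete: if $\delta H^{k-1}\ell^k\to0$, then (b) gives $R(\delta)/\sqrt{S\ell}\to\infty$ for large strata.

### 3.3 The limits of variable selection

**Corollary 1.** *(a) Under C1, if $p\to\infty$ and $\log p=o(H)$, then*

$$\Delta^*(p)=(2+o(1))\sqrt{2\kappa S\log p}.$$

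*(b) Under C2, with $m$ fixed, $p\ge16$ and $M$ sufficiently large in terms of $m,H,p$,*

$$\Delta^*(p)\asymp\sqrt S\,\big\{\sqrt{\log p}+(p/H^{k-1})^{1/(2k)}\big\}.$$

*If also $p\to\infty$, $p=O(H^{k-1})$ and $M$ grows sufficiently fast, then $\Delta^*(p)=(2+o(1))\sqrt{2S\log p}$.*

*The upper bounds are attained by rule (1), applied to the estimators of Theorems 1 and 3.*

**Remark 3.** If covariates satisfy $N^{-1}\sum_i\mathbf x_i\mathbf x_i^T=I$, the $j$th census least squares coefficient is the population mean of $x_jy$. The upper bounds therefore apply to this regression whenever each product $x_jy$ belongs to $\mathcal C$.

For $H\ge2$, the lower bounds in (b) apply as well. Place their construction in $H-1$ strata, with $y=1$ and $x_j$ equal to the $j$th variable. In the last stratum set $y=0$, and set $\mathbf x=0$ except at $p$ units whose covariates complete the Gram matrix to a fixed multiple of $I$. Then rescale $\mathbf x$ and $y$ reciprocally. The exceptional units are seen with probability at most $pm/M$, which is negligible.

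## 4. NUMERICAL ILLUSTRATIONS

First take C1 with one unit per cluster and $\gamma=1/2$. Let $x$ be the value of a $K$-admissible $\psi$ at the outcome with $Z=1$. Applying (2) to a cluster with a single non-zero unit, and to a constant cluster with the opposite value, gives

$$e^x\le2+K/2+O(1/M),\qquad e^{-x}\le2e^{K/8-1/2}-1.$$

At $K=1.1$ the product of the right sides tends to about $0.9993$, which is less than one. Hence $\kappa>1.1$ for large $M$.

The loss under stratification is much larger. Suppose that the within-stratum variances of the $u_{hl}$ are at most one, so that $S=M^2H/m$. Table 1 follows from Corollary 1.

**Table 1: Order of the smallest selectable population mean $\Delta^*/N$, for large strata**

| Units per stratum | $p=H$ | $p=H^2$ |
|---|---|---|
| 1 or 2 | $1$ | $H^{1/2}$ |
| 3 or 4 | $\sqrt{(\log H)/H}$ | $H^{-1/4}$ |
| 5 or more (fixed) | $\sqrt{(\log H)/H}$ | $\sqrt{(\log H)/H}$ |

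## 5. CONCLUDING REMARKS

The number of units per cluster or stratum limits what any method can achieve when many totals are examined together. Under C1 it affects the leading constant, and under C2 it affects the rate. These results concern finite population totals. They do not contradict the fixed-dimensional super-population theorem of Xu, Chen and Mantel (2010).

Our matching estimators use the bound $S$, and we have not studied adaptation to an unknown $S$. We have also not found the largest possible $\gamma_0(M)$, or the rate under C2 for small strata.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

An estimator with error less than $\Delta/2$, except with probability $\delta$, gives a test whose two error probabilities sum to at most $2\delta$. This contradicts the overlap.

For selection, draw the $p$ variables independently from the equal mixture of the two priors. Given the sample, there are $p$ independent testing problems, each with Bayes error greater than $1/p$. The posterior factorizes, so the probability of solving all of them is at most $(1-1/p)^p<1/e$.

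Finally, let $\rho>R(1/(2p))$. By the union bound, all $p$ totals can be estimated within $\rho$ with probability at least $1/2$. On this event, rule (1) with $\lambda=\rho/N$ is correct whenever $\Delta>2\rho$. ∎

### A.2 Proof of Theorem 1

**Preliminaries.** Put $w=q/\gamma$. Let $V_2(u)$ be the variance of $\gamma Z$ given that the cluster is selected. It is unchanged when a constant is added to $u$. The usual variance decompositions are

$$v(u)=wt(u)^2+\frac{V_2(u)}\gamma,\qquad V=\frac{wH}{H-1}\sum_h\Big(t_h-\frac TH\Big)^2+\sum_h\frac{V_2(u_h)}\gamma.\tag{4}$$

Each possible outcome has probability at least $\min\{q,\gamma/\binom Mm\}$, and $Z(\emptyset)=0$. Hence $\max Z^2\le Bv(u)$ over the possible outcomes, for a constant $B$. By Hoeffding's lemma, $Z$ is $B$-admissible, so $\kappa\le B$.

Apply (2) to the constant clusters with totals $t$ and $-t$. Oddness gives

$$(e^{t+Kwt^2/2}-q)(e^{-t+Kwt^2/2}-q)-\gamma^2\ge0.\tag{5}$$

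The left side is $q(K-1)t^2+O(t^4)$, so $\kappa\ge1$.

For each outcome $O$, choose a cluster $u_O$ that can produce it. For $K\le B$, the inequalities (2) at $\pm u_O$ confine $\psi(O)$ to a bounded interval, which we may take symmetric about zero. The product of these intervals is compact, and each inequality in (2) defines a closed set. Intersecting over $K\downarrow\kappa$ shows that a $\kappa$-admissible function exists.

Moreover, if $K<\kappa$, some finite subfamily of (2) has no odd solution. Otherwise, enlarge any finite symmetric subfamily by the inequalities at $\pm u_O$ for its outcomes, solve, and reset $\psi$ to zero at all other outcomes. This solves the subfamily inside the compact product. The finite intersection property then gives a $K$-admissible function, a contradiction.

**Lower bound.** Fix $0<K<\kappa$ and a finite set $\mathcal U=-\mathcal U$ on which (2) has no odd solution. On the space of odd functions of its possible outcomes, define

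$$F_u(\psi)=\log E_ue^\psi-t(u)-Kv(u)/2.$$

The function $\max_{u\in\mathcal U}F_u$ is convex and tends to infinity with $\|\psi\|$. It attains a minimum $\varepsilon>0$ at some $\psi$. The optimality condition gives probability weights $\nu_u$, supported where $F_u(\psi)=\varepsilon$, with $\sum_u\nu_u\nabla F_u(\psi)=0$.

Let $Q_u$ be the law proportional to $e^\psi P_u$. The gradient condition says that every odd function has mean zero under $Q=\sum_u\nu_uQ_u$. Thus $Q(O)=Q(-O)$. Let $\bar t$, $\bar v$ and $D$ be the $\nu$-averages of $t(u)$, $v(u)$ and $\mathrm{KL}(Q_u\|P_u)$. Since $E_Q\psi=0$, we have $D=-\sum_u\nu_u\log E_ue^\psi$, and therefore

$$-\bar t=K\bar v/2+D+\varepsilon\ge\sqrt{2K\bar v(D+\varepsilon)}.\tag{6}$$

In particular $\bar t<0$, and so $\bar v>0$.

Put $g=\ell/(D+\varepsilon)$. For the pairs with $P_u(O)>0$, choose non-negative integers

$$n_{u,O}=g\nu_uQ_u(O)+O(1),\qquad\sum_un_{u,O}=\sum_un_{u,-O}.$$

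This is possible by rounding down and correcting the bounded imbalances. Form a population with $\sum_On_{u,O}$ clusters of each type $u$, and fill it with zero clusters.

Consider the event that exactly $n_{u,O}$ clusters of type $u$ give outcome $O$, for all $u$ and $O$. If clusters were selected independently, Stirling's formula would give it probability $\exp\{-gD+O(\log g)\}$. Sampling without replacement changes the probability of each selection pattern of these $O(g)$ clusters by a factor $(1+O(g/H))^{O(g)}=e^{o(g)}$. Let $\mathcal E$ be the event that the multiset of observed outcomes is invariant under a change of sign. It follows that, for large $H$,

$$P(\mathcal E)\ge\exp\{-\ell D/(D+\varepsilon)-o(\ell)\}>2\delta.$$

Now permute the clusters at random, and also the units within each cluster. For any fixed sample, the multiset of outcomes has its design law, and all data arrays with the same multiset are equally likely. On $\mathcal E$, an array and its negative have the same multiset. The data laws of this random population and of its negative thus coincide on $\mathcal E$, so their overlap exceeds $2\delta$.

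We have $T=g\bar t+O(1)$ and, by (4), $V\le(1+o(1))g\bar v$. Rescale the population so that this bound on $V$ equals $S$. Then (6) gives $|T|\ge(1-o(1))\sqrt{2KS\ell}$. Adding $|T|/N$ to every value of both populations leaves $V$ unchanged and produces a $(2|T|,\delta)$-pair. Apply Lemma 1 and let $K\uparrow\kappa$.

**Upper bound.** Let $\psi$ be $K$-admissible. Suppose first that $\sum_hv(u_h)\le S'$, and put

$$\theta=\sqrt{2\ell/(KS')},\qquad\hat T=\theta^{-1}\sum_h\psi(\theta O_h),$$

where $O_h$ is the outcome of cluster $h$. Let $z_h=E(e^{\psi(\theta O_h)}\mid O_h\ne\emptyset)$. Following Hájek (1964), view simple random sampling as independent selection conditioned on the sample size. This gives

$$Ee^{\theta\hat T}=\prod_h(q+\gamma z_h)\cdot\frac{P(\sum_hI_h^*=\gamma H)}{P\{\mathrm{Bin}(H,\gamma)=\gamma H\}},\tag{7}$$

where the $I_h^*$ are independent Bernoulli variables with means $\gamma z_h/(q+\gamma z_h)$.

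Since $\sum_hv(\theta u_h)=O(\ell)=o(H)$, at least $H/2$ clusters have $v(\theta u_h)\le1$. For these clusters, (2) at $\theta u_h$ bounds $z_h$ above. The inequality at $-\theta u_h$, together with Cauchy–Schwarz, bounds $z_h$ away from zero. Hence $\sum_hI_h^*$ has variance $\sigma^2\asymp H$. By Fourier inversion, its point probabilities are at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2s^2/\pi^2}\,ds=O(H^{-1/2}).$$

The ratio in (7) is therefore bounded by a constant $C_0$. Using (2), and the same argument for the negated population, we get $Ee^{\pm\theta(\hat T-T)}\le C_0e^{K\theta^2S'/2}$. Markov's inequality gives

$$P\{|\hat T-T|>(1+o(1))\sqrt{2KS'\ell}\}\le\delta/5,\tag{8}$$

uniformly over these populations.

Now suppose only that $V\le S$. By (4), the population centred at its mean has $\sum_hv\le S$. The weighted total is shift equivariant. So (8), with $\psi=Z$, shows that it lies within $d=2\sqrt{BS\ell}$ of $T$, except with probability $\delta/5$. Round it to the nearest multiple $T_0$ of $d$. On that event, $T_0$ is one of at most four multiples of $d$ within $3d/2$ of $T$.

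For each of these four values, subtracting $T_0/N$ from every unit gives a population with

$$\sum_hv\le S+w(3d/2)^2/H=(1+o(1))S.$$

Estimate its total using a $\kappa$-admissible function, and add $T_0$ back. The result follows from (8) and a union bound over the five exceptional events. ∎

### A.3 Proof of Theorem 2

**(a)** Suppose that $\kappa=1$, and let $\psi$ be 1-admissible. For $0\le i\le M$, take a cluster with $i$ entries equal to $\varepsilon\gamma m/M$ and the others zero. Let $J$ count the non-zero observed values, so that $Z=\varepsilon J$. Write $\psi=\varepsilon J+\zeta_\varepsilon(J)$, where $\zeta_\varepsilon(0)=0$ by oddness. Put $\tilde J=J-E_iJ$ and $\mu(i)=E_i\tilde J^3$.

For this cluster and its negative, (2) reads

$$E_i\exp\{\pm(\varepsilon\tilde J+\zeta_\varepsilon(J))\}\le\exp\{\varepsilon^2E_i\tilde J^2/2\}.$$

Use $e^{\pm\zeta}\ge1\pm\zeta$ and expand in $\varepsilon$. The two signs together give

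$$E_i\zeta_\varepsilon(J)=-\varepsilon^3\mu(i)/6+O(\varepsilon\|\zeta_\varepsilon\|_\infty+\varepsilon^4).\tag{9}$$

The matrix $\{P_i(J=j)\}_{1\le i,j\le m}$ is triangular with non-zero diagonal. Hence (9) implies $\|\zeta_\varepsilon\|_\infty=O(\varepsilon^3)$. Divide (9) by $\varepsilon^3$ and pass to a convergent subsequence. We obtain a function $W$ with $\mu(i)=E_iW(J)$ for $0\le i\le M$.

Each $P_i(J=j)$ is a polynomial in $i$ of degree at most $m$. Since $M\ge m+1$, the $(m+1)$th forward difference of $\mu$ at zero must vanish. Put $\alpha=\gamma/M$.

If $m=1$, then $\mu(i)=\alpha i-3\alpha^2i^2+2\alpha^3i^3$. Its second difference at zero is $-6\alpha^2(1-2\alpha)$, which is non-zero because $\alpha<1/2$.

If $m=2$, then

$$E_iJ=2\alpha i,\qquad E_iJ^2=2\alpha i+\frac{2\alpha i(i-1)}{M-1},$$

and $E_iJ^3$ is quadratic in $i$. The coefficient of $i^3$ in $\mu$ is $16\alpha^3-12\alpha^2/(M-1)$. It vanishes only if $\gamma=3M/\{4(M-1)\}$, in which case $w<1/3$. But at $K=1$ the left side of (5) equals

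$$q(3w^2-1)t^4/12+O(t^6),$$

which is then negative for small $t\ne0$. Every case is contradictory.

**(b)** Put $y=Mu/\gamma$, and let $E'$ denote expectation given that the cluster is selected. In a selected cluster, $Z$ equals the mean $z$ of the sampled entries of $y$. Let

$$a=E'z,\qquad b=E'z^2,\qquad A=a+b/2-\gamma a^2/2.$$

Since $t=\gamma a$ and $v=\gamma b-\gamma^2a^2$, inequality (2) with $K=1$ becomes

$$E'e^\psi\le1+(e^{\gamma A}-1)/\gamma.\tag{10}$$

The expression $\Pi=ab/2-\gamma a^3/3$ is a symmetric cubic form in $y$. Each of its monomials involves at most three units, and so is fully observed with positive probability. Divide each observed monomial by that probability and sum. This gives a symmetric cubic form $W$ in the sampled values with $E'W=\Pi$. Its coefficients are bounded uniformly in $\gamma$. Define the odd function

$$\psi=\operatorname{arsinh}z+\gamma W\,\mathbf 1\{\text{all sampled }|y_l|\le1\},\qquad\psi(\emptyset)=0.$$

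We have

$$e^{\operatorname{arsinh}z}=1+z+z^2/2-s(z),\qquad s(z)=\tfrac12\big(\sqrt{1+z^2}-1\big)^2\ge\tfrac1{12}\min(z^2,z^4).\tag{11}$$

Put $r=\max_l|y_l|$. The constants below depend only on $M$. Since $m<M$, the means of the $m$-subsets determine $y$ linearly, so one of them has absolute value at least a constant times $r$. Thus $E's(z)\ge c\min(r^2,r^4)$ with $c>0$.

If $r\le1$, Taylor expansion gives

$$E'e^\psi=1+a+b/2+\gamma\Pi-E's(z)+O(\gamma r^4),$$

$$1+(e^{\gamma A}-1)/\gamma=1+a+b/2+\gamma\Pi+O(\gamma r^4).$$

If $r>1$, the correction in $\psi$ acts only where $z$ and $W$ are bounded. The left side of (10) is then at most $1+a+b/2-cr^2+O(\gamma)$. The right side is at least $1+A\ge1+a+b/2-\gamma r^2/2$.

In both cases (10) holds once $\gamma$ is below a positive constant depending only on $M$. ∎

### A.4 Proof of Theorem 3

Rescale so that $S=H/m$. The values $Mu_{hl}$ in stratum $h$ then have mean $t_h$ and variance at most one, and

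$$\rho_0\asymp\sqrt{H\ell}+(H/\delta)^{1/(2k)}.$$

We work with these values throughout. Constants depend only on $m$.

**Upper bounds.** If $k=1$, part (a) follows from Chebyshev's inequality for the weighted total, and the hypothesis of (c) cannot hold. Let $k\ge2$.

Estimator (3) is shift equivariant in each stratum, so we may take every $t_h=0$. Fix a stratum with draws $X_1,\dots,X_m$. Let $G$ be the largest of the $|X_i|$ and $Y$ the $k$th largest. Since $m-k+1\ge k$, we have $|\xi|\le Y$. For $x>0$,

$$P(Y>x)\le2^mx^{-2k},\qquad E(G^2;Y>x)\le C\min(1,x^{-2}).\tag{12}$$

The first bound holds because $k$ draws must fall in a set containing at most a fraction $x^{-2}$ of the stratum. For the second, $EG^2\le m$ and

$$G^2\,\mathbf 1\{Y>x\}\le\sum_{i\ne j}X_i^2\,\mathbf 1\{|X_j|>x\}.$$

Given draw $i$, the last event has probability at most $M/\{(M-1)x^2\}\le2/x^2$.

Let $e_h$ be the stratum's term in (3), and put $z=\theta\bar X$. By (11), $e^{\theta e_h}\le f(\theta\xi)$, where

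$$f(s)=e^s\{1+(z-s)+(z-s)^2/2\},\qquad f'(s)=e^s(z-s)^2/2.$$

For $s$ between $0$ and $\theta\xi$ we have $|z-s|\le2\theta G$. Hence

$$e^{\theta e_h}\le1+z+z^2/2+2\theta^2G^2(e^{\theta Y}-1).$$

For $0<\theta\le1$ and $y>0$, use (12) and split the integral at $1/\theta$ to get

$$E\{G^2(e^{\theta Y}-1);Y\le y\}\le C\int_0^y\theta e^{\theta x}\min(1,x^{-2})\,dx\le C'(\theta+\theta^2e^{\theta y}).$$

Also $1+z+z^2/2>0$, $E\bar X=0$ and $E\bar X^2\le1/m$. The same argument applies with the signs reversed, so

$$E(e^{\pm\theta e_h};Y\le y)\le\exp\Big[\theta^2\Big\{\frac1{2m}+C(\theta+\theta^2e^{\theta y})\Big\}\Big].$$

Take $y=(2^{m+1}H/\delta)^{1/(2k)}$. By (12), all strata have $Y\le y$, except with probability $\delta/2$. Independence and Markov's inequality now give, with probability at least $1-\delta$,

$$|\hat T-T|\le\frac{\log(4/\delta)}\theta+H\theta\Big\{\frac1{2m}+C(\theta+\theta^2e^{\theta y})\Big\}.\tag{13}$$

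For (a), put $x=\ell/(2k)$ and $\theta=x/(\sqrt{H\ell}+y)$. Since $y\ge e^x$, we have $\theta\le xe^{-x}\le1$ and $\theta^2e^{\theta y}\le x^2e^{-x}\le1$. So (13) is at most $C(\sqrt{H\ell}+y)$.

For (c), put $\theta=\sqrt{2m\ell/H}$. The hypothesis implies that $H\to\infty$, $\ell=O(\log H)$ and $y=o(\sqrt{H\ell})$. Hence $\theta y=o(\log H)$ and $\theta+\theta^2e^{\theta y}\to0$. So (13) equals $(1+o(1))\sqrt{2H\ell/m}$.

**The normal lower bound.** Let $z_\delta$ be the upper $\delta$-quantile of the standard normal law, and fix $0<\eta<z_\delta/\sqrt{mH}$. For some $\sigma<1$, the laws of $mH$ independent draws from $N(\eta,\sigma^2)$ and from $N(-\eta,\sigma^2)$ have overlap greater than $2\delta$.

Round the draws symmetrically to a fine finite grid. This cannot decrease the overlap, and it changes the means and variances arbitrarily little. Fill every stratum, in random order, with $M$ values whose frequencies converge to the first rounded law. Use their negatives for the second prior. As $M\to\infty$, the data laws converge in total variation to the rounded product laws.

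After a common shift, we obtain $(\Delta,\delta)$-pairs with $\Delta$ arbitrarily close to $2z_\delta\sqrt{H/m}$. Since $z_\delta\asymp\sqrt\ell$ for $\delta\le1/16$, and $z_\delta\sim\sqrt{2\ell}$ as $\delta\to0$, this proves the first term of (b) and equality in (c).

**The polynomial lower bound.** Put $\varepsilon_0=k(2^{m+4}\delta/H)^{1/k}$. If $\varepsilon_0>1/8$, then $H/\delta$ is bounded and the normal lower bound suffices. Otherwise let $M\ge(H/\delta)^{1/k}$, and set

$$J=\lceil\varepsilon_0M\rceil,\qquad\varepsilon=J/M,\qquad x=\varepsilon^{-1/2}.$$

Then $J\ge k$, $\varepsilon\le2\varepsilon_0\le1/4$ and $M\ge4m$.

A stratum of type A has $J$ values equal to $x$ and the rest zero. A stratum of type B has $J$ zeros and the rest equal to $x$. In both types the values are in random order and have variance at most one. The two means differ by $(1-2\varepsilon)x\ge x/2$.

Call a stratum *ambiguous* if exactly $k$ of its draws equal $x$. In falling factorial notation, the probabilities of this under types A and B are

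$$a=\binom mk\frac{(J)_k(M-J)_{m-k}}{(M)_m},\qquad b=\binom mk\frac{(M-J)_k(J)_{m-k}}{(M)_m}.$$

Since $m-k\in\{k-1,k\}$, we have $b\ge a$. The bounds $(J)_k\ge(J/k)^k$ and $(M-J)_{m-k}\ge(M/2)^{m-k}$ give

$$a\ge2^{-m}(\varepsilon/k)^k\ge16\delta/H.$$

Assign types independently, giving type B probability $a/(a+b)$. A stratum is then ambiguous with probability $2ab/(a+b)\ge a$. Given its draws, an ambiguous stratum is equally likely to be of either type. The event $\mathcal A$ that some stratum is ambiguous satisfies

$$P(\mathcal A)\ge1-e^{-16\delta}>8\delta.$$

Let $n_B$ be the number of type B strata, and $L_i$ the data law given $n_B=i$. This law is the same for every fixed sample. Let $\varphi_i$ be a test between $L_i$ and $L_{i+1}$ with the smallest sum of error probabilities, and let $\omega$ be the largest overlap of two consecutive laws.

On $\mathcal A$, let $I$ count the type B strata other than the first ambiguous stratum. The types are independent given the data. So, given the data and $I$, the count $n_B$ equals $I$ or $I+1$ with equal probability. The test $\varphi_I$ therefore errs with conditional probability $1/2$.

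Such an error is an error of $\varphi_{n_B}$ or of $\varphi_{n_B-1}$. Given $n_B$, each of these tests, where defined, errs with probability at most $\omega$. Hence $P(\mathcal A)/2\le2\omega$, and $\omega>2\delta$.

Choose $i$ attaining $\omega$. Under the priors conditioned on $n_B=i$ and on $n_B=i+1$, the totals are constants that differ by at least

$$x/2\ge c(H/\delta)^{1/(2k)}.$$

A common shift makes the first total zero and gives the required pair. Taking the better of the two lower bounds proves (b). ∎

### A.5 Proof of Corollary 1

All the lower bounds above were proved by constructing pairs. Apply Lemma 1 to those pairs with $\delta=1/p$, and to the upper bounds with $\delta=1/(2p)$. If $p\to\infty$ and $p=O(H^{k-1})$, both choices satisfy the hypothesis of Theorem 3(c). ∎
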